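# Optimal Bias Exponents for Expectation Maximization with Unadjusted Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the E-step of the expectation maximization (EM) algorithm is intractable, it is often replaced by stochastic approximation driven by Markov chain Monte Carlo (MCMC-SAEM). Suppose the sampler is the unadjusted Langevin algorithm (ULA) with stepsize $\eta$. For a general smooth model, existing theory bounds the gradient of the log-likelihood along the late iterates by $O(\eta^{1/2})$ at best, and the oscillation of the log-likelihood by $O(\eta)$. We improve these bounds to $O(\eta)$ and $O(\eta^{3/2})$, with no concavity or nondegeneracy assumption. Both exponents are optimal: for every $\delta>0$ we construct a model on which the gradient stays of order $\eta$ and the log-likelihood oscillates forever by at least $\eta^{3/2+\delta}$. The upper bounds come from a theorem for arbitrary kernels, which contains the asymptotic theorem of Gruffaz et al. (2024).

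## 1 INTRODUCTION

Many statistical models explain data $y$ through latent variables $z$, and choose a parameter $\theta$ by maximizing $l(\theta)=\log\int p(y,z|\theta)\,dz$. The EM algorithm (Dempster et al., 1977) does this by alternating a posterior expectation with a maximization. When the expectation has no closed form, it can be tracked by stochastic approximation (SAEM; Delyon et al., 1999) using MCMC samples (Kuhn and Lavielle, 2004).

ULA is a convenient sampler here, since it has no acceptance rate to tune. However, its invariant law is not the posterior, so the updates carry a persistent bias. Gruffaz et al. (2024, Theorem 1), extending Tadić and Doucet (2017), bound the effect of such a bias on all late iterates $s_n\in\mathbb R^d$. Let $V$ be the negative log-likelihood, let $\beta$ be the asymptotic size of the bias, and write $\operatorname{osc}u_n=\limsup u_n-\liminf u_n$. If the model is $C^p$ with $p>d$ and the iterates stay in a compact set, then
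$$\limsup_n|\nabla V(s_n)|\le K\beta^{q/2},\qquad \operatorname{osc}V(s_n)\le K\beta^{q},\qquad q=\frac{p-d}{p-1}.\tag{1}$$
One may take $q=1$ if $V$ is analytic. For ULA, $\beta=O(\eta)$.

Stronger bounds are known in other senses. Karimi et al. (2019) and Dieuleveut et al. (2023) control the best iterate or a randomly drawn one. De Bortoli et al. (2021) control averaged iterates for concave likelihoods. For inexact subgradient methods, Bolte et al. (2024) obtain an oscillation $O(\beta^\mu)$, where the Łojasiewicz exponent $\mu$ can be arbitrarily close to $1$. These results do not determine the exponents in (1) for ULA when the stationary points are degenerate, as they often are in overparameterized models.

**Contributions.** Theorem 1 holds for any kernel. It gives (1) with $q=1$ without assuming analyticity, and it gives smaller bounds when part of the bias is a gradient. Theorem 2 deduces that, for ULA,
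$$\limsup_n|\nabla V(s_n)|\le K\eta,\qquad \operatorname{osc}V(s_n)\le K\eta^{3/2}.$$
Theorem 3 shows that neither exponent can be raised. Its examples use ULA itself, not an adversarial bias.

As in Tadić and Doucet (2017) and Bolte et al. (2024), we compare limit values with near-critical values. The new ingredients are a bound on $V$ over the near-critical set of a *perturbation* of $V$ (Lemma 6) and the construction behind Theorem 3. The other tools are credited where they appear.

## 2 BACKGROUND

### 2.1 Expectation-Maximization

The observation $y$ is fixed, and we write $S(z)=S(y,z)$.

**H1.** For each $\theta\in\Theta$, the function $p(y',z|\theta)=p_0(y',z)\exp\big(S(y',z)\cdot\phi(\theta)-\psi(\theta)\big)$ is a probability density in $(y',z)$, where $S$ takes values in $\mathbb R^d$. Moreover $0<p(y|\theta)<\infty$.

**H2.** There are an open convex set $\mathsf O\subset\mathbb R^d$, whose closure contains every $S(z)$, and a map $\hat\theta:\mathsf O\to\Theta$ such that $\hat\theta(s)$ maximizes $\theta\mapsto s\cdot\phi(\theta)-\psi(\theta)$.

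Let $\pi_s$ be the posterior of $z$ under $\hat\theta(s)$. One EM iteration maps $s$ to $\pi_s(S)$.

### 2.2 The Mean Field of EM

Set
$$h(s)=\pi_s(S)-s,\qquad V=-l\circ\hat\theta,\qquad \mathsf S=\{s\in\mathsf O:\nabla V(s)=0\}.$$

**H3.** The map $\Phi=\phi\circ\hat\theta$ is $C^1$, and $A(s)=D\Phi(s)$ is invertible on $\mathsf O$.

Differentiating the first-order condition for $\hat\theta$ shows that $A$ is, up to sign, the matrix in H3 of Gruffaz et al. (2024). Their H1–H3 therefore imply ours, with $\mathsf O=\mathbb R^d$. The gradient identity below is due to Delyon et al. (1999).

**Lemma 1.** *Under H1–H3, $\Phi$ and $V$ are real analytic, $A$ is symmetric positive definite, and $\nabla V=-Ah$.*

*Proof.* Define
$$\Psi(u)=\log\iint p_0(y',z)e^{u\cdot S(y',z)}dy'dz,\qquad \Psi_y(u)=\log\int p_0(y,z)e^{u\cdot S(z)}dz.$$
By H1, $\psi=\Psi\circ\phi$ and $V=(\Psi-\Psi_y)\circ\Phi$. By H3, the set $\Phi(\mathsf O)$ is open. Both log-Laplace transforms are finite on this set, hence analytic there.

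By H2, $\Phi(s)$ maximizes $s\cdot u-\Psi(u)$ over $u\in\Phi(\mathsf O)$, so $\nabla\Psi(\Phi(s))=s$. Thus $A$ is the inverse of the covariance matrix $\nabla^2\Psi\circ\Phi$, and $\Phi$ is analytic by the inverse function theorem. Finally, $\nabla\Psi_y(\Phi(s))=\pi_s(S)$ gives $\nabla V=-Ah$. ∎

Consequently, if a compact set $Q\subset\mathsf O$ meets $\mathsf S$, the Łojasiewicz inequalities (see Tadić and Doucet, 2017, Proposition 8.2) provide $\mu\in(1,2]$, $r\in(0,1]$ and $C$ such that
$$d(V(s),V(\mathsf S))\le C|\nabla V(s)|^\mu,\qquad d(s,\mathsf S)\le C|\nabla V(s)|^r\qquad(s\in Q).\tag{2}$$

### 2.3 SAEM with Biased Kernels

Given Markov kernels $\Pi_s^\eta$, stepsizes $\gamma_n\in(0,1)$ and a starting point $(s_0,Z_0)$ with $s_0\in\mathsf O$, MCMC-SAEM iterates
$$Z_{n+1}\sim\Pi_{s_n}^{\eta_n}(Z_n,\cdot),\qquad s_{n+1}=s_n+\gamma_n\big(S(Z_{n+1})-s_n\big).$$
Let $\pi_{s,\eta}$ denote the invariant law of $\Pi_s^\eta$. Then
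$$s_{n+1}=s_n+\gamma_n\big(h(s_n)+\beta_n+e_n\big),\tag{3}$$
with bias $\beta_n=\pi_{s_n,\eta_n}(S)-\pi_{s_n}(S)$ and noise $e_n=S(Z_{n+1})-\pi_{s_n,\eta_n}(S)$.

We put $\beta=\limsup|\beta_n|$ and $t_n=\sum_{i<n}\gamma_i$. For a compact set $Q\subset\mathsf O$, let $\Lambda_Q$ be the event that $s_n\in Q$ for all large $n$.

## 3 ASYMPTOTIC ANALYSIS FOR GENERAL KERNELS

### 3.1 Technical Assumptions

Fix a compact set $Q\subset\mathsf O$. Both conditions below follow from the hypotheses of Gruffaz et al. (2024, Theorem 1).

**A1.** $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.

**A2.** Almost surely on $\Lambda_Q$, the decomposition (3) is defined for large $n$, $\beta<\infty$, and for every $T>0$,
$$\lim_{n\to\infty}\ \max_{k\ge n:\ t_{k+1}-t_n\le T}\Big|\sum_{i=n}^k\gamma_ie_i\Big|=0.$$

### 3.2 Main Result

Let $J:\mathsf O\to\mathbb R$ be any analytic function. For $\varepsilon\ge0$, define
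$$V_\varepsilon=V+\varepsilon J,\qquad \rho=\limsup_n\big|\beta_n+\varepsilon A(s_n)^{-1}\nabla J(s_n)\big|.$$
Thus $\rho$ measures what is left of the bias once a gradient of size $\varepsilon$ has been removed.

**Theorem 1.** *Assume H1–H3 and A1–A2. There are constants $\varepsilon_Q>0$, $K_Q<\infty$ and a nondecreasing function $\omega_Q$ with $\omega_Q(0+)=0$, depending only on the model, $Q$ and $J$, such that almost surely on $\Lambda_Q$, for every $\varepsilon\in[0,\varepsilon_Q]$:*

(I) $\limsup_n|\nabla V_\varepsilon(s_n)|\le\sqrt\rho\,\omega_Q(\rho)$ *and* $\liminf_n|\nabla V_\varepsilon(s_n)|\le K_Q\rho$;

(II) $\operatorname{osc}V_\varepsilon(s_n)\le K_Q\rho$;

(III) $\operatorname{osc}V(s_n)\le K_Q\big(\rho+\sqrt{\varepsilon\rho}\big)$.

*Proof.* The proof is in Appendix B.1.

Taking $\varepsilon=0$ gives $\rho=\beta$, and hence (1) with $q=1$. Combined with (2), this case also gives $\limsup d(V(s_n),V(\mathsf S))\le C\beta$ and $\limsup d(s_n,\mathsf S)\le C\beta^{r/2}$. All three parts of the theorem of Gruffaz et al. (2024) follow, and their analyticity assumption is not needed.

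Part (III) is the main new estimate. It does not follow directly from (II), since $V-V_\varepsilon$ could a priori vary by order $\varepsilon$ along the iterates.

## 4 ASYMPTOTIC ANALYSIS FOR ULA

### 4.1 Technical Assumptions

Let $z=(x,\bar z)\in\mathbb T^{d_1}\times\mathbb R^{d_2}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. The usual Euclidean case is $d_1=0$. The posterior is $\pi_s\propto e^{-U_s}$, with $U_s=-\log p_0(y,\cdot)-\Phi(s)\cdot S$. The ULA kernel $\Pi_s^\eta(z,\cdot)$ is the law of
$$z-\eta\nabla U_s(z)+\sqrt{2\eta}\,\zeta,\qquad\zeta\sim\mathcal N(0,\mathrm{Id}).$$
We keep $\eta_n=\eta$ fixed.

**L1.** The functions $\log p_0(y,\cdot)$ and $S$ are smooth. Their second derivatives are bounded, and their higher derivatives have polynomial growth.

**L2.** For every compact subset of $\mathsf O$ there are $c_1,c_2>0$ such that $\langle\nabla_{\bar z}U_s(z),\bar z\rangle\ge c_1|\bar z|^2-c_2$ for all $z$ and all $s$ in that subset.

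**L3.** The sequence $(\gamma_n)$ is nonincreasing, and $\sum_n\gamma_n^k<\infty$ for some integer $k$.

The posterior may be multimodal. The logistic regression models of Gruffaz et al. (2024) satisfy L1–L2, and their stepsizes $\gamma_n\asymp n^{-1/2}$ satisfy L3.

### 4.2 Main Result

**Theorem 2.** *Assume H1–H3, A1 and L1–L3, and let $Q\subset\mathsf O$ be compact. There are constants $\eta_Q>0$, $K_Q<\infty$ and a function $\tilde\omega_Q$ with $\tilde\omega_Q(0+)=0$ such that, for every $\eta\in(0,\eta_Q]$, almost surely on $\Lambda_Q$:*

(I) $\limsup_n|\nabla V(s_n)|\le K_Q\eta$ *and* $\limsup_n|h(s_n)+\beta_n|\le\eta\,\tilde\omega_Q(\eta)$;

(II) $\operatorname{osc}V(s_n)\le K_Q\eta^{3/2}$;

(III) *if $Q$ meets $\mathsf S$, then with the exponents in (2),*
$$\limsup_nd(V(s_n),V(\mathsf S))\le K_Q\eta^\mu,\qquad\limsup_nd(s_n,\mathsf S)\le K_Q\eta^r.$$

*Proof.* The proof is in Appendix B.2.

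By (I), $\limsup|h(s_n)|=\beta+o(\eta)$. To first order, the residual of the EM equation therefore equals the bias, however degenerate the likelihood is. Condition A2 is proved here rather than assumed.

## 5 OPTIMALITY

**Model.** Identify $\mathbb R^4$ with $\mathbb C^2$. The observation is binary, and we observe $y=1$. The latent variable is $z=(x,\bar z)\in\mathbb T\times\mathbb R^4$. The parameter is $\theta=u\in\mathbb R^4$, with $\phi(u)=u$. Let $N$ be the standard Gaussian density on $\mathbb R^4$, and set
$$S=R(x)+\bar z,\qquad R(x)=(e^{ix},e^{2ix}),$$
$$p_0(1,z)=\frac{N(\bar z)}{2\pi},\qquad p_0(0,z)=\big(C_0+G(\bar z)\big)\,p_0(1,z).$$
Here $G$ is a bounded function and $C_0>\sup|G|$.

Under the posterior, $\bar z\sim\mathcal N(u,\mathrm{Id})$ is independent of $x$, which has potential $U(x)=-u\cdot R(x)$. Hence L1–L2 hold. The law of $z$ under the complete model has a density bounded above and below with respect to this posterior, uniformly in $u$. So $\nabla^2\Psi$ is bounded above and below, and H1–H3 hold with $\mathsf O=\mathbb R^4$, even in the global form of Gruffaz et al. (2024). With $u=\Phi(s)$,
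$$V(s)=\log\big(1+C_0+(G*N)(u)\big).\tag{4}$$
The function $G$ shapes the likelihood without changing the posterior at a given $u$.

**Results.**

**Theorem 3.** *For every integer $j\ge4$, one can choose $G$, $C_0$, a compact set $Q$, a point $s_0$ and a constant $c>0$ such that the following hold for all small $\eta>0$, under A1 and L3.*

(I) *Almost surely on $\Lambda_Q$,*
$$\liminf_n|\nabla V(s_n)|\ge c\,\eta,\qquad\operatorname{osc}V(s_n)\ge c\,\eta^{\frac{3j+1}{2j-1}}.$$

(II) *For any fixed $Z_0$, the algorithm started at $s_0$ satisfies $\mathbb P(\Lambda_Q)\ge1/2$ if $\sum_n\gamma_n^2$ is small enough. For example, one may take $\gamma_n=1/(n+n_0)$ with $n_0$ large.*

*Proof.* The proof is in Appendix B.3.

Since $(3j+1)/(2j-1)\to3/2$, the exponents in Theorem 2(I)–(II) are optimal. In particular, even the likelihood values need not converge, however small $\eta$ is.

Informally, the $O(\eta^2)$ part of the bias moves the parameter slowly around a circle of local maxima. This motion repeatedly tips over a double well of width about $\eta^{1/2}$, as in a classical relaxation oscillation. Each fall displaces the parameter by about $\eta^{1/2}$ in a direction where $V$ has slope $\eta$.

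## 6 DISCUSSIONS

For SAEM with ULA, the optimal exponents are $1$ for the gradient and $3/2$ for the oscillation of the log-likelihood. The upper exponents depend neither on the dimension nor on the degeneracy of the stationary points.

The constants do depend on the model and are not explicit. Like the theorem they improve, our bounds are asymptotic and hold on $\Lambda_Q$. Assumption L1 excludes potentials with unbounded Hessian, such as that of Poisson regression. We make no optimality claim for kernels other than ULA.

## References

- Abdulle, A., Vilmart, G. and Zygalakis, K. (2014). High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.* 52.
- Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
- Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
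- Bolte, J., Le, T., Moulines, É. and Pauwels, E. (2024). Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.
- De Bortoli, V., Durmus, A., Pereyra, M. and Vidal, A. F. (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.* 31.
- Delyon, B., Lavielle, M. and Moulines, É. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* 27.
- Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- Dieuleveut, A., Fort, G., Moulines, É. and Wai, H.-T. (2023). Stochastic approximation beyond gradient for signal processing and machine learning. *IEEE Trans. Signal Process.* 71.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Gianazza, U., Savaré, G. and Toscani, G. (2009). The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. *Arch. Ration. Mech. Anal.* 194.
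- Gruffaz, S., Kim, K., Durmus, A. O. and Gardner, J. R. (2024). Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*.
- Hairer, M. and Mattingly, J. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
- Halmos, P. and Hanin, B. (2025). Implicit bias of the JKO scheme. arXiv:2511.14827.
- Karimi, B., Miasojedow, B., Moulines, É. and Wai, H.-T. (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.
- Kuhn, E. and Lavielle, M. (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.* 8.
- Tadić, V. B. and Doucet, A. (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27; arXiv:1709.00291.
- Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
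- Teissier, B. (1983). Sur trois questions de finitude en géométrie analytique réelle. *Acta Math.* 151.

## A PROPERTIES OF THE MARKOV KERNEL

In this appendix, H1–H3 and L1–L2 hold. We enlarge $Q$ so that it is compact and convex. Let $L$ bound $\|\nabla^2U_s\|$ for $s\in Q$, and put
$$w_k(z)=1+|\bar z|^{2k},\qquad\|f\|_k=\sup|f|/w_k.$$
Then $\|S\|_1<\infty$. Uniformly on $Q$, the laws $\pi_s$ have Gaussian tails, and
$$|\nabla U_s|\le C(1+|\bar z|),\qquad|\nabla U_s-\nabla U_{s'}|\le C|s-s'|(1+|\bar z|).$$

The first lemma is of a standard type (compare De Bortoli et al., 2021). We write $\Pi_s=\Pi_s^\eta$.

**Lemma 2.** *There is $\bar\eta\in(0,1]$ such that for all $k\ge1$, $s,s'\in Q$ and $\eta\le\bar\eta$, with constants $c,C>0$ depending only on $k$ and $Q$:*

(a) $\Pi_sw_k\le(1-c\eta)w_k+C\eta$;

(b) *$\Pi_s$ has a unique invariant law $\pi_{s,\eta}$, and* $\|(\Pi_s)^nf-\pi_{s,\eta}(f)\|_k\le Ce^{-c\eta n}\|f\|_k$;

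(c) $\|(\Pi_s-\Pi_{s'})f\|_{k+1}\le C|s-s'|\,\|f\|_k$.

*Proof.* (a) Let $Y$ be the Euclidean part of $z-\eta\nabla U_s(z)$. For small $\bar\eta$, L2 gives $|Y|^2\le(1-c_1\eta)|\bar z|^2+C\eta$. By convexity, $|Y|^{2k}\le(1-c_1\eta)|\bar z|^{2k}+C\eta$. Adding the Gaussian increment raises this moment by at most $C\eta(1+|Y|^{2k-2})\le\frac12c_1\eta|\bar z|^{2k}+C\eta$.

(b) We follow Hairer and Mattingly (2011). Let $m=\lceil1/\eta\rceil$ and $P=(\Pi_s)^m$. By (a), $Pw_k\le\varrho w_k+B$, with $\varrho<1$ and $B$ independent of $s$ and $\eta$. Write $\Sigma=w_k(z)+w_k(z')$.

Suppose $\Sigma\le4B/(1-\varrho)$, so that $|z-z'|\le C$ for suitable lifts of the periodic coordinates. Let $(Z_i)$ be the chain started at $z$, and set $Z_i'=Z_i+(1-i/m)(z'-z)$. This process starts at $z'$ and satisfies $Z'_m=Z_m$. Its transitions are Gaussian with covariance $2\eta\,\mathrm{Id}$, and their means differ from those of ULA by at most $\eta(L+1)|z-z'|$. Therefore
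$$\mathrm{KL}\big(P(z,\cdot)\,\|\,P(z',\cdot)\big)\le m\eta(L+1)^2|z-z'|^2/4\le C.$$
By the Bretagnolle–Huber inequality, the two laws overlap by at least $\frac12e^{-\mathrm{KL}}\ge\delta_0>0$.

Consider the distance $D(z,z')=\mathbf 1_{z\ne z'}(2+b\Sigma)$, with $b=\delta_0/(2B)$. Under a maximal coupling, its expectation after one step of $P$ is at most $2-\delta_0+b\varrho\Sigma$ if $\Sigma\le4B/(1-\varrho)$. Otherwise it is at most $2+b(1+\varrho)\Sigma/2$. So $P$ contracts the associated Wasserstein distance, which is a weighted total variation norm, by a uniform factor. Together with (a), this proves (b).

(c) Differentiate the Gaussian transition density along the segment from $s$ to $s'$. The derivative of $\Pi_sf(z)$ is bounded by $C\sqrt\eta\,|s-s'|(1+|\bar z|)w_k(z)\|f\|_k$. ∎

Now define
$$W_s=\tfrac14|\nabla U_s|^2-\tfrac12\Delta U_s,\qquad J(s)=\tfrac14\pi_s\big(|\nabla U_s|^2\big).\tag{5}$$
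The next lemma combines two known facts. The first is the expansion of the invariant law of the Euler scheme (Talay and Tubaro, 1990; Abdulle et al., 2014). The second is the formula for the first variation of the Fisher information (see Gianazza et al., 2009, and Halmos and Hanin, 2025, for a related use). We give a proof with the uniformity we need.

**Lemma 3.** *Uniformly in $s\in Q$ and small $\eta$,*
$$\big|\pi_{s,\eta}(f)-\pi_s(f)-\eta\operatorname{Cov}_{\pi_s}(f,W_s)\big|\le C\eta^2\|f\|_1.\tag{6}$$
*Moreover, $J$ is analytic and $\operatorname{Cov}_{\pi_s}(S,W_s)=-A(s)^{-1}\nabla J(s)$.*

*Proof.* We drop the index $s$. Let $T_t=\mathrm{id}-t\nabla U$ for $0\le t\le\min(\bar\eta,1/(2L))$. The ULA kernel with stepsize $t$ maps $f$ to $(e^{t\Delta}f)\circ T_t$. Call $v(t,z)$ *tempered* if it and all its derivatives have polynomial growth in $z$, uniformly in $t$ and $s$. For $f\in C_c^\infty$, put
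$$F_v(t)=\pi\big(v(t,\cdot)\,(e^{t\Delta}f)\circ T_t\big).$$
Then $|F_v(t)|\le C\|f\|_1$.

Differentiating in $t$ produces spatial derivatives of $g=e^{t\Delta}f$. Since $(\nabla g)\circ T_t=(\mathrm{Id}-t\nabla^2U)^{-1}\nabla(g\circ T_t)$, each of them can be integrated by parts. Hence $F_v'=F_{\tilde v}$ for a tempered $\tilde v$ that does not depend on $f$. In particular $|F_v'''|\le C\|f\|_1$. For $v$ independent of $t$, Taylor's formula gives
$$\pi\big(v(\Pi f-f)\big)=\eta\,\pi(v\,\mathcal G_1f)+\eta^2\pi(v\,\mathcal G_2f)+O(\eta^3\|f\|_1),$$
where
$$\mathcal G_1f=\Delta f-\nabla U\cdot\nabla f,\qquad\mathcal G_2f=\tfrac12\Delta^2f-\nabla U\cdot\nabla\Delta f+\tfrac12\nabla^2f[\nabla U,\nabla U].$$
Repeated use of $\pi(g\,\partial_iU)=\pi(\partial_ig)$ yields $\pi(\mathcal G_1f)=0$ and
$$\pi(\mathcal G_2f)=\tfrac12\pi\big(\operatorname{tr}(\nabla^2U\,\nabla^2f)\big)=\pi(\nabla W\cdot\nabla f)=-\pi(W\mathcal G_1f).$$
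So the signed measure $\tilde\pi=(1+\eta(W-\pi(W)))\pi$, which has mass one, satisfies $|(\tilde\pi\Pi-\tilde\pi)(f)|\le C\eta^3\|f\|_1$. This bounds the $w_1$-weighted total variation of $\tilde\pi\Pi-\tilde\pi$, so it extends to measurable $f$. Now (6) follows from Lemma 2(b) and the identity
$$\pi_{s,\eta}(f)-\tilde\pi(f)=\sum_{n\ge0}(\tilde\pi\Pi-\tilde\pi)\big(\Pi^nf-\pi_{s,\eta}(f)\big).$$

As a function of $u=\Phi(s)$, $J$ is a finite sum of polynomials times ratios of Laplace transforms that converge on $\Phi(\mathsf O)$. It is therefore analytic. With $\tilde S_i=S_i-\pi(S_i)$, integration by parts gives
$$4\,\partial_{u_i}J=\pi(\tilde S_i|\nabla U|^2)-2\pi(\nabla U\cdot\nabla\tilde S_i)=-\pi\big(\tilde S_i(|\nabla U|^2-2\Delta U)\big)=-4\operatorname{Cov}_\pi(S_i,W).$$
Since $\nabla_s=A\nabla_u$, the last claim follows. ∎

The noise is handled with the Poisson equation, as in Benveniste et al. (1990). The *projected recursion* is MCMC-SAEM with each $s_{n+1}$ replaced by its projection on $Q$.

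**Lemma 4.** *Fix $\eta\le\bar\eta$, and assume A1 and L3. Then $s\mapsto\pi_{s,\eta}(S)$ is continuous on $Q$, and A2 holds. Moreover, for every $k\ge1$, the projected recursion started from a fixed point satisfies*
$$\Big\|\max_{n\le m\le n'}\Big|\sum_{i=n}^m\gamma_ie_i\Big|\Big\|_{L^{2k}}\le C\Big(\sum_{i=n}^{n'}\gamma_i^2\Big)^{1/2}+C\sum_{i=n}^{n'}\gamma_i^2,\tag{7}$$
*where $C$ does not depend on $n$, $n'$ or $(\gamma_i)$.*

*Proof.* Constants may now depend on $\eta$. Let $\nu_s$ be the function $\sum_{n\ge0}\big((\Pi_s)^nS-\pi_{s,\eta}(S)\big)$ minus its value at $z=0$. Then $\|\nu_s\|_1\le C$ and $\nu_s-\Pi_s\nu_s=S-\pi_{s,\eta}(S)$. It follows that
$$(\mathrm{Id}-\Pi_{s'})(\nu_s-\nu_{s'})=(\Pi_s-\Pi_{s'})\nu_s+\pi_{s',\eta}(S)-\pi_{s,\eta}(S).$$
Integrating against $\pi_{s',\eta}$ shows that $s\mapsto\pi_{s,\eta}(S)$ is Lipschitz. Inverting $\mathrm{Id}-\Pi_{s'}$ with Lemma 2(b) gives $\|\nu_s-\nu_{s'}\|_2\le C|s-s'|$. The same bounds then hold for $\chi_s=\Pi_s\nu_s$.

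For the projected recursion, Lemma 2(a) bounds every moment of $Z_i$ uniformly in $i$. Also $|s_{i+1}-s_i|\le C\gamma_iw_1(Z_{i+1})$. With $Y_i=\chi_{s_i}(Z_i)$,
$$e_i=\big[\nu_{s_i}(Z_{i+1})-Y_i\big]+\big[Y_i-Y_{i+1}\big]+\big[\chi_{s_{i+1}}-\chi_{s_i}\big](Z_{i+1}).$$
The first term is a martingale difference. By Burkholder's inequality it contributes $C(\sum\gamma_i^2)^{1/2}$ to (7). The second contributes the same, by summation by parts, the monotonicity of $\gamma_i$, and the bound $\max_m\gamma_m|Y_{m+1}|\le(\sum\gamma_m^2|Y_{m+1}|^2)^{1/2}$. The third contributes $C\sum\gamma_i^2$. This proves (7).

On a window of length $T$, the right side of (7) is $O(\sqrt{\gamma_n})$. With $k$ as in L3, the $2k$-th moments are summable in $n$, which gives the limit in A2 for the projected recursion.

Finally, on the event $\{s_n\in Q\text{ for all }n\ge n_1\}$, the original recursion coincides with the projected one started from $(s_{n_1},Z_{n_1})$ and driven by the same Gaussian variables. Condition at time $n_1$ and take the union over $n_1$. ∎

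## B PROOFS

### B.1 General Kernels

Fix a compact convex polytope $Q'$ with $Q\subset Q'\subset\mathsf O$, and a path in $\Lambda_Q$ on which A2 holds. Let $\mathsf L$ be the set of limit points of $(s_n)$. By A1–A2, $s_{n+1}-s_n\to0$, so $\mathsf L$ is compact and connected. Constants depend only on the model, $Q$ and $J$, and we take $\varepsilon\le1$.

#### B.1.1 Auxiliary Lemmas

The first lemma is the usual ODE method (see Benaïm et al., 2005). Let $X$ be the piecewise linear path with $X(t_n)=s_n$.

**Lemma 5.** *If $n_k\to\infty$, a subsequence of $X(t_{n_k}+\cdot)$ converges locally uniformly to a Lipschitz curve $\mathrm x:\mathbb R\to\mathsf L$ with*
$$\dot{\mathrm x}=-A(\mathrm x)^{-1}\nabla V_\varepsilon(\mathrm x)+b(t),\qquad|b(t)|\le\rho\ \text{ a.e.}$$
*If $h(s_n)+\beta_n=\tilde h(s_n)$ for a continuous field $\tilde h$, then also $\dot{\mathrm x}=\tilde h(\mathrm x)$.*

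*Proof.* Sum (3) and use A2. As $t\to\infty$, uniformly for bounded $\tau\ge0$,
$$\Big|X(t+\tau)-X(t)+\int_t^{t+\tau}(A^{-1}\nabla V_\varepsilon)(X)\Big|\le\rho\tau+o(1).$$
The Arzelà–Ascoli theorem gives a convergent subsequence, and the inequality passes to the limit. The last claim follows in the same way. ∎

We call these curves *limit curves*. One passes through every point of $\mathsf L$.

We next use three facts about globally subanalytic sets and maps, which we call definable. They can be found in van den Dries and Miller (1996); for the length bound see Teissier (1983). Functions analytic on $\mathsf O$ have definable restrictions to $Q'$.

* **(T1)** In a bounded definable family of compact sets, the number of connected components is bounded, and lying in the same component is a definable relation. Two points of a component are joined inside it by a path of uniformly bounded length.
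* **(T2)** A definable family of nonempty sets has a definable selection.
* **(T3)** A definable function $f(\varepsilon)$ has a convergent Puiseux expansion at $0^+$. In particular, it has a limit in $[-\infty,\infty]$, and $\varepsilon f'(\varepsilon)=O(|f(\varepsilon)|)$.

**Lemma 6.** *There are $K$ and $\varepsilon_Q>0$ such that, for all $\varepsilon\in[0,\varepsilon_Q]$ and $\tau>0$, the set*
$$\mathsf C(\varepsilon,\tau)=\{s\in Q':|\nabla V_\varepsilon(s)|\le\tau\}$$
*has at most $K$ connected components. On each of them, both $V_\varepsilon$ and $V$ vary by at most $K\tau$.*

The claim about $V$ is the delicate one, because $|\nabla V|$ can be of order $\varepsilon\gg\tau$ on this set.

*Proof.* The count of components and the claim about $V_\varepsilon$ follow from (T1), by integrating $\nabla V_\varepsilon$ along paths. It remains to show that
$$B(\varepsilon)=\sup\Big\{\frac{\varepsilon|J(s)-J(s')|}{\tau}:\ \tau>0,\ s,s'\text{ in one component of }\mathsf C(\varepsilon,\tau)\Big\}$$
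is bounded near $0$.

Suppose not. Since $B$ is definable, $B(\varepsilon)\to\infty$. By (T2), there are definable functions $\tau(\varepsilon)$, $s(\varepsilon)$ and $\tilde s(\varepsilon)$, with $s$ and $\tilde s$ in one component of $\mathsf C(\varepsilon,\tau)$, such that $\varepsilon|J(s)-J(\tilde s)|/\tau\to\infty$.

Put $f(\varepsilon)=V_\varepsilon(s(\varepsilon))-V_\varepsilon(\tilde s(\varepsilon))$. We already know that $|f|\le K\tau$. Differentiating in $\varepsilon$ gives
$$f'=J(s)-J(\tilde s)+\langle\nabla V_\varepsilon(s),s'\rangle-\langle\nabla V_\varepsilon(\tilde s),\tilde s'\rangle.$$
Apply (T3) to $f$ and to the coordinates of $s$ and $\tilde s$, which are bounded. We obtain
$$\varepsilon|J(s)-J(\tilde s)|\le\varepsilon|f'|+\tau\varepsilon(|s'|+|\tilde s'|)=O(\tau),$$
a contradiction. ∎

#### B.1.2 Proof of Theorem 1

For $\rho>1$ the bounds hold with large constants, so assume $\rho\le1$. Let $\lambda>0$ be the least eigenvalue of $A^{-1}$ on $Q'$. Along a limit curve, put $g(t)=\nabla V_\varepsilon(\mathrm x(t))$. Then
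$$\tfrac d{dt}V_\varepsilon(\mathrm x)\le-\lambda|g|^2+\rho|g|.\tag{8}$$
The right side is at most $-\frac\lambda2|g|^2$ whenever $|g|\ge2\rho/\lambda$.

**Proof of (II).** Let $\liminf V_\varepsilon(s_n)<v<v'<\limsup V_\varepsilon(s_n)$. There are indices $n_k<n_k'$ tending to infinity with
$$V_\varepsilon(s_{n_k})\le v<V_\varepsilon(s_n)\quad(n_k<n\le n_k'),\qquad V_\varepsilon(s_{n'_k})\ge v'.$$
A limit curve extracted from $(n_k)$ has $V_\varepsilon(\mathrm x(0))=v$. Because $v'>v$, the times $t_{n_k'}-t_{n_k}$ are bounded away from $0$ along the subsequence. Hence $V_\varepsilon(\mathrm x(t))\ge v$ for small $t>0$. By (8), this forces $|g(0)|\le2\rho/\lambda$.

Thus every such $v$ lies in $V_\varepsilon(\mathsf C(\varepsilon,\tau))$ for all $\tau>2\rho/\lambda$. By Lemma 6, this set has measure at most $K^2\tau$. This proves (II).

**Proof of (I).** By (8) and (II), on any time interval of length $T$,
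$$\int|g|^2\le C(\rho+\rho^2T).\tag{9}$$
Letting $T\to\infty$ gives $\min_{\mathsf L}|\nabla V_\varepsilon|\le C\rho$, which is the second claim.

Since $|\dot g|\le C(|g|+\rho)$, we have $|g(0)|\le C\int_0^1|g|+C\rho\le C\sqrt\rho$. This holds at every point of $\mathsf L$, so limit curves have speed $O(\sqrt\rho)$. Put $M=A(\mathrm x(0))^{-1}$ and $H=\nabla^2V_\varepsilon(\mathrm x(0))$. For $T\ge1$ it follows that
$$\dot g=-HMg+O(T\rho)\quad\text{on }[-T,T].$$
Let $e$ be a unit eigenvector of the symmetric matrix $M^{1/2}HM^{1/2}$, with eigenvalue $\kappa$. Then $f=\langle e,M^{1/2}g\rangle$ solves $\dot f=-\kappa f+O(T\rho)$. On a half of $[-T,T]$ where $\kappa t\le0$, this gives $|f(0)|\le|f(t)|+CT^2\rho$.

Average over that half, use (9), and sum over an orthonormal eigenbasis. The result is $|g(0)|\le C\sqrt\rho\,(T^{-1/2}+T^2\sqrt\rho)$. So we may take
$$\omega_Q(\rho)=C\inf_{T\ge1}\big(T^{-1/2}+T^2\sqrt\rho\big).$$

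**Proof of (III).** Let $\tau>2\rho/\lambda$. From any point of $\mathsf L$, follow a limit curve until it enters $\mathsf C(\varepsilon,\tau)$. By (8), this happens in finite time. Until then,
$$|\dot{\mathrm x}|\le C|g|\le-\frac C\tau\,\frac d{dt}V_\varepsilon(\mathrm x).$$
By (II), the distance travelled is at most $C\rho/\tau$. Hence $V=V_\varepsilon-\varepsilon J$ changes by at most $C(\rho+\varepsilon\rho/\tau)$ on the way.

By Lemma 6, the interval $V(\mathsf L)$ is therefore covered by $K$ intervals of length $C(\tau+\rho+\varepsilon\rho/\tau)$. Let $\tau\downarrow2\rho/\lambda+\sqrt{\varepsilon\rho}$. ∎

### B.2 Proof of Theorem 2

Lemma 4 gives A2. Take $J$ as in (5) and $\varepsilon=\eta$. Lemma 3 gives $\rho\le C\eta^2$ on $\Lambda_Q$. For large $n$,
$$\nabla V=\nabla V_\eta-\eta\nabla J,\qquad h(s_n)+\beta_n=-A(s_n)^{-1}\nabla V_\eta(s_n)+O(\eta^2).$$
So (I) follows from Theorem 1(I). Part (II) is Theorem 1(III), and part (III) follows from (I) and (2). ∎

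### B.3 Optimality

#### B.3.1 Auxiliary Lemma

We work in the model of Section 5. Let $\langle\cdot\rangle$ denote the uniform average on $\mathbb T$, and put $\mathcal X(u)=\langle U'(U'')^2\rangle$. The next lemma shows that ULA carries a stationary current around the circle, as a ratchet does.

**Lemma 7.** *Uniformly for $u=\Phi(s)$ in compact sets,*
$$\pi_{s,\eta}(U')=-\frac{\eta^2\,\mathcal X(u)}{6\langle e^U\rangle\langle e^{-U}\rangle}+O(\eta^3).$$

*Proof.* The coordinate $x$ is itself a ULA chain with potential $U$. Lift it to $\mathbb R$, and take the scale function $f$ with $f'=e^U$. Since $f(x)-\langle e^U\rangle x$ is periodic, so is $\Pi_sf-f$, and
$$\pi_{s,\eta}(\Pi_sf-f)=-\eta\,\langle e^U\rangle\,\pi_{s,\eta}(U').$$
Put $F=U'$ and $f^{(n+1)}=B_ne^U$, so that $B_0=1$ and $B_{n+1}=B_n'+FB_n$. In particular, $B_2=F'+F^2$ and $B_3=F''+3FF'+F^3$. Taylor's formula gives $\Pi_sf-f=e^U(\eta^2D_2+\eta^3D_3)+O(\eta^4)$, where
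$$D_2=\tfrac12(B_3-2FB_2+F^2B_1)=\tfrac12(F''+FF'),\qquad D_3=\tfrac16(B_5-3FB_4+3F^2B_3-F^3B_2).$$
Integration by parts on $\mathbb T$ yields
$$\langle D_2\rangle=0,\qquad6\langle D_3\rangle=2\langle F'B_3\rangle+\langle F^2B_2'\rangle=4\mathcal X,\qquad\big\langle(\tfrac14F^2-\tfrac12F')D_2\big\rangle=-\tfrac12\mathcal X.$$
By (6), $\pi_{s,\eta}(\Pi_sf-f)=\eta^3(\tfrac23-\tfrac12)\mathcal X/\langle e^{-U}\rangle+O(\eta^4)$. Comparing the two expressions proves the lemma. ∎

#### B.3.2 Proof of Theorem 3

We identify $s$ with $u=\Phi(s)$ when describing sets and functions.

**Step 1: choice of the model.** Let $\Omega u=(iu_1,2iu_2)$. The rotations $e^{\alpha\Omega}$ translate the potential $U$, so they leave $\Psi_y$, $J$ and $\mathcal X$ invariant. Let $\Gamma$ be the orbit of $(a,ia^2)$, for $a>0$. At that point $U=-a\cos x-a^2\sin2x$, and a direct computation gives $\mathcal X=\frac32a^4>0$. Since
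$$4J=4+\tfrac12|u_1|^2+2|u_2|^2+O(|u|^3),$$
we can fix $a$ small enough that $dJ\ne0$ on $\Gamma$.

The angle $\alpha=\arg u_1$ and the invariant polynomials
$$\iota=\big(|u_1|^2-a^2,\ u_2\bar u_1^2-ia^4\big)\in\mathbb R^3$$
form analytic coordinates near $\Gamma=\{\iota=0\}$. Put $\xi_1=J|_\Gamma-J$. Choose linear functions $\xi_2,\xi_3$ of $\iota$ such that $d\xi_1,d\xi_2,d\xi_3$ are independent on $\Gamma$. We also require that, for the inner product $(\nabla^2\Psi_y)^{-1}$, $d\xi_3$ is orthogonal to the other two, while $d\xi_1$ and $d\xi_2$ are not orthogonal. By invariance, it suffices to arrange this at one point of $\Gamma$.

In the coordinates $\xi=(\xi_0,\dots,\xi_3)$, with $\xi_0=\alpha$, define
$$V^\sharp=\frac{\xi_1^{2j}}{2j}+\frac{\xi_2^4}4-\frac{\xi_1^{2j}\xi_2^2}2-\xi_1^{3j}\xi_2\cos\alpha+\frac{\xi_3^2}2.$$
We can write $e^{|u|^2/4}V^\sharp=F_0(\iota)+F_1(\iota)\operatorname{Re}u_1$, with $F_0,F_1$ analytic near $0$. Replacing them by their Taylor polynomials of degree $4j$ gives a polynomial $P(u)$. Put $\tilde V=Pe^{-|u|^2/4}$. Then $\tilde V-V^\sharp$ and its first derivatives are $O(|\iota|^{4j})$.

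Since $N*N$ is proportional to $e^{-|u|^2/4}$, the function $\tilde V$ is a finite linear combination of derivatives of $N*N$. Let $G$ be the same combination of derivatives of $N$. It is bounded, and $G*N=\tilde V$. Fix $C_0>\sup|G|$ and put $c_0=1/(1+C_0)$. By (4), after dropping an additive constant,
$$V=\log(1+c_0\tilde V).$$
Let $Q=\{|\iota|\le\delta\}$. For small $\delta$, we have on $Q$
$$\mathcal X\ge c,\qquad V\ge c|\iota|^{2j},\qquad|\nabla V|\ge c\big(|\xi_1|^{2j-1}+|\xi_2|^3+|\xi_3|\big).\tag{10}$$

Let $M$ be the Gram matrix of $d\xi_0,\dots,d\xi_3$ for the inner product $(\nabla^2\Psi)^{-1}$. In the coordinates $\xi$, the field $A^{-1}\nabla f$ becomes $M\partial f$, where $\partial$ is the gradient in $\xi$. On $\Gamma$ we have $\nabla^2\Psi=\nabla^2\Psi_y+c_0\,d\xi_3\otimes d\xi_3$. By invariance and the Sherman–Morrison formula, $M$ equals a constant matrix $M^\circ$ on $\Gamma$, with
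$$M^\circ_{13}=M^\circ_{23}=0,\qquad M^\circ_{12}\ne0.\tag{11}$$

**Step 2: proof of (II).** Take $s_0\in\Gamma$ and a regular value $v\in(0,\min_{\partial Q}V)$ of $V$. The set $\mathsf D=\{s\in Q:V(s)\le v\}$ lies in the interior of $Q$, and $\langle\nabla V,h\rangle\le-c$ near its boundary. Hence there is $\delta_1>0$ such that
$$s\in\mathsf D,\quad|b|\le\delta_1,\quad0<\gamma\le\delta_1\quad\Longrightarrow\quad s+\gamma(h(s)+b)\in\mathsf D.$$
Run the recursion projected on the convex hull of $Q$, and put $E_n=\sum_{i<n}\gamma_ie_i$. For any $\delta_2>0$, (7) gives $\mathbb P(\sup_n|E_n|\le\delta_2)\ge1/2$ when $\sum\gamma_n^2$ is small.

As long as the projection is inactive, $\tilde s_n=s_n-E_n$ satisfies $\tilde s_{n+1}=\tilde s_n+\gamma_n(h(\tilde s_n)+b_n)$. On the event above, $|b_n|\le C(\delta_2+\eta)$. For small $\delta_2$ and $\eta$, induction shows that $\tilde s_n\in\mathsf D$, that $s_n\in Q$, and that the projection never acts. This proves (II).

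**Step 3: location of the limit set.** Fix a path in $\Lambda_Q$ on which A2 holds. From now on, $O$ and $o$ refer to $\eta\to0$ and are uniform over such paths. Put
$$\sigma=(\eta/c_0)^{1/(2j-1)},\qquad\ell=\sigma^j.$$
Then $\ell^2=o(\eta)$. Since $j\ge4$, we also have $\eta^2=o(\ell^3\sigma)$.

Theorem 2(I) and (10) give $|\iota|=O(\sigma)$ and $\tilde V=O(\eta)$ on $\mathsf L$. Define $f=c_0V^\sharp-\eta\xi_1$ and $g=\partial f$. On $\mathsf L$,
$$V_\eta=f+\text{const}+O(\eta^2),\qquad\partial V_\eta=g+O(\eta^2).$$
Explicitly, $g_0=c_0\xi_1^{3j}\xi_2\sin\alpha$, $g_3=c_0\xi_3$, and
$$g_1=c_0\xi_1^{2j-1}\big(1-j\xi_2^2-3j\xi_1^j\xi_2\cos\alpha\big)-\eta,\qquad g_2=c_0\big(\xi_2^3-\xi_1^{2j}\xi_2-\xi_1^{3j}\cos\alpha\big).$$
Theorem 1(I) gives $g=o(\eta)$ on $\mathsf L$. Hence $\xi_1=\sigma(1+o(1))$, and (10) yields $\liminf|\nabla V(s_n)|\ge c\eta$. This is the first claim of (I).

By Theorem 1(I), some point $s_*\in\mathsf L$ has $g=O(\eta^2)$. At this point, $\xi_2=O(\ell)$, $\xi_3=O(\eta^2)$ and $c_0\xi_1^{2j-1}-\eta=O(\eta^2)$. Therefore $f(s_*)=f_*+O(\eta^2)$, where $f_*$ is the minimum of the convex function $c_0\xi_1^{2j}/(2j)-\eta\xi_1$.

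By Theorem 1(II), $f\le f_*+C\eta^2$ on all of $\mathsf L$. This gives $\xi_2^4\le C(\eta^2+\ell^2\xi_2^2+\ell^3|\xi_2|)$, so $\xi_2=O(\eta^{1/2})$. Consequently, on $\mathsf L$,
$$|g_0|+|\partial_\alpha V|=o(\eta^2),\qquad g_1=c_0\xi_1^{2j-1}-\eta+O(\eta^2),\qquad|\partial g_2|=O(\eta).\tag{12}$$
By Lemmas 3–5, limit curves solve $\dot s=\pi_{s,\eta}(S)-s$, which in coordinates reads
$$\dot\xi=-Mg+O(\eta^2),\qquad M=M^\circ+o(1).\tag{13}$$

**Step 4: the angle keeps turning.** Under $\pi_{s,\eta}$, the mean of $\bar z$ is exactly $u$. Hence $\dot s=\pi_{s,\eta}(R)+u-\nabla\Psi(u)$. The matrix $\Omega$ is antisymmetric, $R'=\Omega R$, and $\Psi-V$ is invariant. Lemma 7, (10) and (12) therefore give
$$\dot s\cdot\Omega u=\pi_{s,\eta}(U')-\partial_\alpha V\le-c\eta^2.$$
Since $\Omega u=\partial_\alpha u=A\,\partial_\alpha s$, the left side equals
$$(M^{-1}\dot\xi)_0=\big((M^\circ)^{-1}\dot\xi\big)_0+o(1)|\dot\xi|.$$
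By (9) and the Cauchy–Schwarz inequality, $\int_t^{t+T}|\dot\xi|\le C(1+\eta^2T)$. Integrate in time, using $\xi_1,\xi_2,\xi_3=o(1)$. For a lift of $\alpha$, we obtain
$$\alpha(t+T)-\alpha(t)\le o(1)-c\eta^2T\qquad(t\in\mathbb R,\ T\ge0).\tag{14}$$

**Step 5: the coordinate $\xi_2$ must jump.** Put $m_i=\max_{\mathsf L}|g_i|$. We claim that $m_2\ge c\ell^3$. With $Y=\xi_2/\xi_1^j$,
$$g_2=c_0\xi_1^{3j}\,(Y^3-Y-\cos\alpha).$$
Suppose that $|Y^3-Y-\cos\alpha|<1/10$ along a whole limit curve. By (14), there is a time when $\alpha=0$, and a first later time when $\alpha=-\pi$. Between these times, $-\pi\le\alpha\le o(1)$. At the first time $Y>1$, and at the second $Y<-1$.

So $Y$ passes through $1/2$ and later through $-1/2$. At these two moments we have $\cos\alpha<-1/4$ and $\cos\alpha>1/4$, respectively. Then $\alpha$ has increased by at least $1/2$, which contradicts (14). This proves the claim.

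**Step 6: the jump moves $\xi_1$.** Put $\vartheta=|M^\circ_{12}|/(4M^\circ_{11})>0$. We distinguish two cases.

*Case $m_1\ge\vartheta m_2$.* Since $g_1(s_*)=O(\eta^2)$, (12) shows that $\xi_1^{2j-1}$ varies on $\mathsf L$ by at least $c\ell^3$. So $\xi_1$ varies by at least $c\ell^3\sigma/\eta$.

*Case $m_1<\vartheta m_2$.* At a point where $|\xi_3|$ is maximal on $\mathsf L$, we have $\dot\xi_3=0$. By (11)–(13), this gives $m_3=o(m_2)$. Hence $|\dot\xi|\le Cm_2$, and (12) gives $|\dot g_2|\le C\eta m_2$.

Start from a point where $|g_2|=m_2$. For a time $c/\eta$, $g_2$ keeps its sign and $|g_2|\ge m_2/2$. During this time,
$$\dot\xi_1=-M^\circ_{12}g_2-M^\circ_{11}g_1+o(m_2)$$
has constant sign and magnitude at least $|M^\circ_{12}|m_2/8$. So $\xi_1$ varies by at least $c\ell^3/\eta$.

In both cases, $\eta\xi_1$ varies on $\mathsf L$ by at least $c\ell^3\sigma$. Now $V=V_\eta+\eta\xi_1+\text{const}$, and $V_\eta$ varies on $\mathsf L$ by only $O(\eta^2)=o(\ell^3\sigma)$. Therefore
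$$\operatorname{osc}V(s_n)\ge c\,\ell^3\sigma=c\,\sigma^{3j+1}\ge c'\,\eta^{\frac{3j+1}{2j-1}}.\qquad∎$$
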